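# What the KKT Stability Test Certifies for Discrete-Time Systems with Step Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante and Valmorbida derived linear matrix inequalities for the global exponential stability of a linear plant in feedback with set-valued steps, starting from an exact Karush-Kuhn-Tucker (KKT) description of the steps. This paper determines which systems pass their test and its extension to any horizon. For a controllable plant whose equilibrium lies on no switching surface, feasibility is equivalent to open-loop stability together with an explicit frequency-domain inequality. For a scalar loop closed through an odd monotone quantizer with a dead zone, that inequality is exactly the classical criterion combining a Zames-Falb multiplier with a sector bound. The test then depends on the quantizer only through its sector. For binary and ternary control at the original horizon, the set-valued terms of the Lyapunov function are indispensable exactly when no anticausal first-order multiplier works. Second-order examples show that these terms can enlarge the certified gain by an arbitrary factor, and that a binary loop can be stable at all gains while every horizon fails beyond a fixed gain.

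**Index Terms.** Quantized control, Lyapunov stability, multipliers, LMIs.

## I. Introduction

### A. Motivation and background

Absolute stability criteria cover a whole class of nonlinearities. When the nonlinearity is known, an exact description of it can be expected to give more. Primbs and Giannelli [1] pursued this idea for the saturation by means of KKT conditions. Ferrante and Valmorbida [2], extending their work on ternary control [3], did the same for the discontinuous step. Their linear matrix inequalities (*LMIs*) combine products of KKT constraints with a set-valued generalized quadratic Lyapunov function (*LF*), and no sector bound enters the derivation.

The description is exact, but the S-procedure applied to it is not. This raises the question studied here: *how much of the description survives in the LMIs?*

The natural benchmarks are the criteria for monotone nonlinearities of Tsypkin [4], O'Shea and Younis [5], Zames and Falb [6], and Willems and Brockett [7], along with their extension to repeated nonlinearities [8]. Several Lyapunov tests for the class of slope-restricted nonlinearities are known to be multiplier searches; see [9]. For feedback given by a quadratic program, Li, Heath, and Lennox [10] reduced a KKT test with a quadratic LF to a smaller equivalent LMI, and Heath and Wills [11] showed that Zames-Falb multipliers apply. For the ReLU, whose kink is at the equilibrium, products of complementarity constraints over a long horizon certify gains far above the Nyquist value [12], and they yield multipliers specific to the ReLU [13]. One might expect a similar gain for quantizers. We are not aware of an earlier characterization of the systems that pass the test of [2].

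### B. Contributions and Outline of the Paper

We consider the difference inclusion
$$x^+\in Ax+B\,\mathbf S(Kx-\mathbf 1),\tag{1}$$
with $x\in\mathbb R^{n_p}$ and $n_u$ channels. The map $\mathbf S$ applies to each component the step $\mathbf s$, which equals $\{0\}$ on negative numbers, $\{1\}$ on positive numbers, and $[0,1]$ at zero.

- Section II defines a KKT test $\mathcal T_N$ for each horizon $N$, where $\mathcal T_1$ is the test of [2], and provides the tools for its analysis.
- Theorem 1 gives a necessary and sufficient frequency-domain condition for feasibility of $\mathcal T_N$, for controllable plants with any number of channels.
- Theorem 2 treats scalar loops with an odd or one-sided monotone quantizer having a dead zone. Only the sector of the quantizer matters. In the odd case, $\mathcal T_N$ is equivalent to the classical multiplier criterion of order $N$.
- Theorem 3 characterizes, for binary and ternary control, when $\mathcal T_1$ can be passed without the set-valued terms of the LF.
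- Section IV solves the two examples of [2] by hand and exhibits two unbounded gaps.

The sufficiency of the classical criteria for stability is well known. The contribution is their equivalence with a test built for one specific nonlinearity, and the multivariable criterion behind this equivalence.

### C. Notation

The all-ones vector is $\mathbf 1$, inequalities between vectors are entrywise, and $^*$ is the conjugate transpose. GES stands for globally exponentially stable. The variable $z$ always lies on the unit circle.

A *multiplier of order $N$* is a function $M(z)=\sum_{|k|\le N}M_kz^k$ with real square coefficients. It is *nonnegative* if all entries of all $M_k$ are nonnegative. It is of *Z-type* if all these entries are nonpositive, except possibly those on the diagonal of $M_0$. For a scalar multiplier, $\|\cdot\|_1$ is the sum of the moduli of the coefficients. When $A$ is Schur, we write $X(z)=(zI-A)^{-1}B$ and $G=KX$.

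## II. Problem Setting and Key Results

### A. Modeling and the KKT test

Throughout, $(A,B)$ is assumed controllable.

**Remark 1.** The model in [2] is $x^+\in Ax+B\Delta\mathbf S(Kx+d)$. Suppose that the origin is an equilibrium and no $d_i$ vanishes. Absorb $\Delta$ into $B$, replace the step output $s_i$ by $1-s_i$ where $d_i>0$, and divide the argument of each step by $|d_i|$. This gives (1), and it only permutes and rescales the KKT constraints. If $d_i=0$, stability forces the $i$th column of $B\Delta$ to vanish, so only channels that do not act on the plant are excluded. ⋄

By [2, Theorem 1 and Lemma 1], $s\in\mathbf S(y-\mathbf 1)$ if and only if there is $\mu\in\mathbb R^{n_u}$ such that
$$w:=(s,\mu),\qquad v:=(y-\mu,\,s)$$
satisfy
$$w\ge0,\qquad \mathbf 1-v\ge0,\qquad w_i(1-v_i)=0\quad\forall i.\tag{2}$$
In that case $\mu_i=\max\{y_i-1,0\}$. The Lagrange multipliers of [2] are $\lambda_1=\mathbf 1-y+\mu$ and $\lambda_2=\mu$.

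Fix $N\ge1$ and regard $\xi=(x_0,w_0,\dots,w_N)$ as a vector of free variables. The relations $x_{t+1}=Ax_t+Bs_t$ and $y_t=Kx_t$ make $x_t,y_t,v_t$ linear functions of $\xi$. Let $\mathcal K_N$ be the convex cone generated by:

- all products of two members of the list $1,\ w_{i,t},\ 1-v_{i,t}$, where $0\le t\le N$;
- the polynomials $-w_{i,t}(1-v_{i,t})$.

A polynomial of degree at most two is *certified* if it is the sum of an element of $\mathcal K_N$ and a polynomial that is nonnegative for all $\xi$.

**Definition 1.** The test $\mathcal T_N$ is *feasible* if there are $c_1,c_2,c_3>0$ and a polynomial $V(x_0,w_0,\dots,w_{N-1})$ of degree at most two such that
$$V-c_1|x_0|^2,\qquad c_2|x_0|^2-V,\qquad V-V^+-c_3|x_0|^2\tag{3}$$
are certified, where $V^+:=V(x_1,w_1,\dots,w_N)$. ⋄

By (2), certified polynomials are nonnegative along solutions, so feasibility implies that the origin of (1) is GES. It also implies that $A$ is Schur, because (1) reads $x^+=Ax$ near the origin.

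**Remark 2.** The test $\mathcal T_1$ is the system of LMIs in [2, Theorem 3]. In the notation of that theorem, $\ker W$ is parametrized by $\xi$ and a homogenizing coordinate. The terms $F^\top M_iF$ generate the products above, and the terms $T^\top\Psi(\widehat G_i)T$ generate the real multiples of $w_{i,t}(1-v_{i,t})$. Since $\lambda_1-\lambda_2+Kx=\mathbf 1$, the quadratic forms in $(x,s,\lambda_1,\lambda_2)$ are exactly the polynomials of degree at most two in $(x,s,\mu)$. ⋄

### B. From certificates to multipliers

Let $A$ be Schur. For $\hat w=(\hat s,\hat\mu)\in\mathbb C^{2n_u}$, consider the harmonic trajectory
$$\xi=(X(z)\hat s,\ \hat w,\ z\hat w,\dots,z^N\hat w).\tag{4}$$
Along it, $x_t=z^tX\hat s$ and $v_t=z^t\hat v$, where $\hat v=(G\hat s-\hat\mu,\hat s)$. The *symbol* of a quadratic form $\xi^\top\Sigma\xi$, with $\Sigma$ symmetric, is the value of $\xi^*\Sigma\xi$ at (4). For example, $w_{i,t}v_{j,t'}$ has symbol $\operatorname{Re}(\hat w_i^*z^{t'-t}\hat v_j)$.

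The next result uses the fact that all slacks $1-v_i$ are positive at the equilibrium.

**Lemma 1.** *Let $A$ be Schur and let the third polynomial in (3) be certified. Then there are multipliers $\mathcal M$, of Z-type, and $\mathcal F$, nonnegative, both of order $N$, such that $\mathcal M(1)\mathbf 1\ge0$ and*
$$\operatorname{Re}\,\hat w^*(\mathcal M\hat v+\mathcal F\hat w)+c_3|X\hat s|^2\le0\qquad\forall z,\hat w.\tag{5}$$

*Proof.* Let $\kappa\in\mathcal K_N$ be such that $\Pi:=V-V^+-c_3|x_0|^2-\kappa$ is nonnegative. Then $\kappa(0)=-\Pi(0)\le0$. Generators with no factor $w_{i,t}$ equal one at $\xi=0$, and all other generators vanish there. Hence the former do not occur in $\kappa$, and
$$\kappa=\sum_{t,t'}\big[w_t^\top\Gamma_{tt'}(v_{t'}-\mathbf 1)+w_t^\top\Theta_{tt'}w_{t'}\big]+\sum_t\rho_t^\top w_t .\tag{6}$$
Here $\Theta_{tt'}$ and $\rho_t$ have nonnegative entries. The entries of $\Gamma_{tt'}$ are nonpositive, except possibly on the diagonal when $t=t'$. Define
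$$\mathcal M=\sum_{t,t'}\Gamma_{tt'}z^{t'-t},\qquad\mathcal F=\sum_{t,t'}\Theta_{tt'}z^{t'-t}.$$

Since $\Pi\ge0$ and $\Pi(0)=0$, the linear part of $\Pi$ vanishes and its quadratic part is positive semidefinite. At (4), the argument of $V^+$ is $z$ times that of $V$. Evaluating the linear part of $\Pi$ with $z=1$ and arbitrary real $\hat w$ therefore gives $\mathcal M(1)\mathbf 1=\sum_t\rho_t\ge0$. The quadratic part of $V-V^+$ has symbol zero, so taking the symbol of the quadratic part of $\Pi$ gives (5). ∎

### C. From multipliers to certificates

A smaller cone suffices for the converse. Let $\alpha,\beta$ range over pairs (channel, time), and set
$$\Phi_{\alpha\beta}:=s_\alpha+\mu_\beta-s_\alpha y_\beta=s_\alpha(1-y_\beta+\mu_\beta)+\mu_\beta(1-s_\alpha).$$
The constraint $\Phi_{\alpha\beta}\ge0$ is the Fenchel inequality for the ramp. Let $\mathcal R_N\subset\mathcal K_N$ be the convex cone generated by
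$$\Phi_{\alpha\beta},\quad-\Phi_{\alpha\alpha},\quad s_\alpha s_\beta,\quad s_\alpha(1-s_\beta),\quad\mu_\alpha .$$
It contains $s_\alpha=s_\alpha^2+s_\alpha(1-s_\alpha)$.

Let $\mathcal P$ be the vector space of sums of a quadratic form in $(x_0,s_0,\dots,s_N)$ and a linear form in $(w_0,\dots,w_N)$. Let $\mathcal D\subset\mathcal P$ be the sum of $\mathcal R_N$ and the positive semidefinite forms in $(x_0,s_0,\dots,s_N)$. Every element of $\mathcal D$ is certified. We look for
$$V=Q(x_0,s_0,\dots,s_{N-1})+L(w_0,\dots,w_{N-1}),\tag{7}$$
with $Q$ a quadratic form and $L$ a linear form.

The difficulty is that $Q$ and $L$ have no definite sign, while (3) requires positivity of $V$ to be *certified*, and within the same horizon. The following lemma resolves this. Its use of Gram matrices and of a maximum of affine functions is borrowed from convex interpolation [14].

**Lemma 2.** *Let $A$ be Schur, let $V$ be as in (7), and suppose $V-V^+-c|x_0|^2\in\mathcal D$ with $c>0$. Then $V-\frac c2|x_0|^2\in\mathcal D$, and $c_2|x_0|^2-V\in\mathcal D$ for some $c_2>0$.*

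*Proof.* <u>*The dual cone.*</u> Let $\Lambda$ be a linear functional on $\mathcal P$ that is nonnegative on $\mathcal D$. It is nonnegative on squares. Hence there is a linear map $l\mapsto\bar l$, from the linear forms in $(x_0,s_0,\dots,s_N)$ to a Euclidean space, with $\Lambda(l_1l_2)=\langle\bar l_1,\bar l_2\rangle$. Put $a_\alpha=\Lambda(s_\alpha)$ and $b_\alpha=\Lambda(\mu_\alpha)$. Nonnegativity on $\mathcal R_N$ means
$$\begin{gathered}\langle\bar s_\alpha,\bar y_\beta\rangle\le a_\alpha+b_\beta,\ \text{ with equality if }\alpha=\beta,\\ 0\le\langle\bar s_\alpha,\bar s_\beta\rangle\le a_\alpha,\qquad b_\alpha\ge0.\end{gathered}\tag{8}$$
Conversely, any such data satisfying (8), $\bar x_{t+1}=A\bar x_t+B\bar s_t$, and $\bar y_t=K\bar x_t$ define a functional that is nonnegative on $\mathcal D$. From (8),
$$|\bar s_\alpha|^2\le a_\alpha\le a_\alpha+b_\alpha=\langle\bar s_\alpha,\bar y_\alpha\rangle.\tag{9}$$
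If $\bar x_0=0$, then (9) and induction on $t$ show that all the data vanish. Thus $\Lambda(|x_0|^2)>0$ whenever $\Lambda\ne0$.

<u>*Extension to infinite time.*</u> Let $\mathcal A$ be the finite set consisting of $(0,0)$ and the pairs $(\bar s_\alpha,a_\alpha)$. By (8),
$$b_\beta=\max_{(\varsigma,a)\in\mathcal A}\ \langle\varsigma,\bar y_\beta\rangle-a,\tag{10}$$
and the maximum is attained at $(\bar s_\beta,a_\beta)$. For $t=N+1,N+2,\dots$, compute $\bar x_t$ and $\bar y_t$ from the plant equations. For each $\beta=(i,t)$, define $b_\beta$ by (10) and let $(\bar s_\beta,a_\beta)\in\mathcal A$ be a maximizer.

Then (8) holds for all pairs of indices. Its first line follows from maximality. Its second line holds because no new pairs are added to $\mathcal A$, and $(0,0)\in\mathcal A$.

<u>*Summation.*</u> The data at times $t,\dots,t+N$ define a functional $\Lambda_t$ that is nonnegative on $\mathcal D$, with $\Lambda_0=\Lambda$ and $\Lambda_t(V^+)=\Lambda_{t+1}(V)$. Therefore
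$$\Lambda_t(V)-\Lambda_{t+1}(V)\ge c|\bar x_t|^2 .$$
All the data are bounded, because $\mathcal A$ is finite and $A$ is Schur. Thus $\sum_t|\bar x_t|^2<\infty$. By (9) all the data tend to zero, and so does $\Lambda_t(V)$. Summing gives $\Lambda(V)\ge c\,\Lambda(|x_0|^2)$.

Every nonzero $\Lambda$ in the dual cone is thus strictly positive on $|x_0|^2$ and on $V-\frac c2|x_0|^2$. By the separation theorem in finite dimension, both are interior points of $\mathcal D$ in $\mathcal P$. In particular, $|x_0|^2-V/c_2\in\mathcal D$ for large $c_2$. ∎

We use the Kalman-Yakubovich-Popov (*KYP*) lemma in its nonstrict form [15, Theorem 2]. Consider a controllable discrete-time system with no eigenvalue on the unit circle, and a quadratic form $\sigma$ in its state and input. If the Hermitian extension of $\sigma$ is nonpositive on all harmonic trajectories, then there is a quadratic form $Q$ in the state with $\sigma+Q^+-Q\le0$.

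**Lemma 3.** *Let $A$ be Schur and let $\kappa=\sigma+\sum_{t=0}^N\rho_t^\top w_t\in\mathcal R_N$, with $\sigma$ a quadratic form. Suppose that $\sum_t\rho_t=0$, and that for some $c>0$ the symbol of $\sigma$ is at most $-c|X\hat s|^2$ for all $z,\hat s$. Then $\mathcal T_N$ is feasible with $V$ as in (7).*

*Proof.* The system with state $(x_0,s_0,\dots,s_{N-1})$ and input $s_N$ is the plant preceded by $N$ delays. It is controllable and Schur, and its harmonic trajectories are those in (4). The KYP lemma gives $Q$ with $Q-Q^+-\sigma-c|x_0|^2\ge0$. The form
$$L=\sum_{t<N}(\rho_0+\dots+\rho_t)^\top w_t$$
satisfies $L-L^+=\sum_t\rho_t^\top w_t$. Hence $V=Q+L$ satisfies $V-V^+-c|x_0|^2\in\mathcal D$, and Lemma 2 applies. ∎

## III. Stability Analysis

### A. The general case

The tools of Section II lead to the following characterization.

**Theorem 1.** *Let $(A,B)$ be controllable and $N\ge1$. The following are equivalent:*

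*(i) $\mathcal T_N$ is feasible for (1).*

*(ii) $A$ is Schur, and there are $c>0$ and $n_u\times n_u$ multipliers $M,E,F$ of order $N$, with $M$ of Z-type and $E,F$ nonnegative, such that*
$$M(1)\mathbf 1\ge E(1)\mathbf 1,\qquad M(1)^\top\mathbf 1\ge0,\tag{11}$$
$$\operatorname{Re}\,\hat s^*(MG-E+F)\hat s\le-c|X\hat s|^2\qquad\forall z,\ \forall\hat s\in\mathbb C^{n_u}.\tag{12}$$
*When they hold, $V$ can be chosen as in (7), that is, linear in the ramps.*

*Proof.* <u>*Proof of (i) ⟹ (ii).*</u> The matrix $A$ is Schur, so Lemma 1 applies. Partition $\mathcal M$ and $\mathcal F$ into $n_u\times n_u$ blocks. With $z=1$, $\hat s=0$, and $\hat\mu=\mathbf 1$, inequality (5) reads
$$\mathbf 1^\top(\mathcal F_{22}(1)-\mathcal M_{21}(1))\mathbf 1\le0.$$
Both $\mathcal F_{22}$ and $-\mathcal M_{21}$ are nonnegative multipliers, so both vanish. Inequality (5) becomes
$$\operatorname{Re}\,\hat s^*(\mathcal M_{11}G+\mathcal M_{12}+\mathcal F_{11})\hat s+\operatorname{Re}\,\hat s^*(\mathcal M_{22}^*+\mathcal F_{21}^*+\mathcal F_{12}-\mathcal M_{11})\hat\mu\le-c_3|X\hat s|^2 .$$
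Since $\hat\mu$ is arbitrary, the matrix multiplying it is zero. At $z=1$ this gives $\mathcal M_{11}(1)^\top\mathbf 1\ge\mathcal M_{22}(1)\mathbf 1$, and the right side is nonnegative by the second block row of $\mathcal M(1)\mathbf 1\ge0$.

Take $M=\mathcal M_{11}$, $E=-\mathcal M_{12}$, and $F=\mathcal F_{11}$. The first block row of $\mathcal M(1)\mathbf 1\ge0$ is the remaining condition in (11).

<u>*Proof of (ii) ⟹ (i).*</u> For $|k|\le N$ let $t_k=\max\{0,-k\}$, so that $t_k$ and $t_k+k$ lie in $\{0,\dots,N\}$. With $\alpha=(i,t_k)$ and $\beta=(j,t_k+k)$, set
$$\begin{aligned}\kappa={}&\sum_{i,j,k}\big[-(M_k)_{ij}\Phi_{\alpha\beta}+(E_k)_{ij}s_\alpha(1-s_\beta)+(F_k)_{ij}s_\alpha s_\beta\big]\\&+s_0^\top(M(1)-E(1))\mathbf 1+\mu_0^\top M(1)^\top\mathbf 1 .\end{aligned}$$
The sign conditions and (11) give $\kappa\in\mathcal R_N$. The coefficients of its linear part sum to zero over time. The symbol of its quadratic part is the left side of (12). Lemma 3 completes the proof. ∎

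By (11), $M$ is doubly hyperdominant, as are the multipliers for repeated monotone nonlinearities [7], [8]. The term $F$ expresses $s\ge0$, as in [12], [13]. The term $E$ expresses $s\le\mathbf 1$, and a constant diagonal $E$ is the usual sector multiplier.

### B. Scalar quantizers

Consider a controllable plant $x^+=Ax+B_0u$ with scalar input $u$ and scalar output $\eta=K_0x$, and let $g(z)=K_0(zI-A)^{-1}B_0$. Take thresholds $0<\tau_1<\dots<\tau_r$ and jumps $\delta_1,\dots,\delta_r>0$. Put $\tau_{-i}=-\tau_i$ and $\delta_{-i}=-\delta_i$. The loop is closed by
$$u\in\varphi(\eta):=\sum_{i\in\mathcal I}\delta_i\,\mathbf s(\eta/\tau_i-1).\tag{13}$$
We call $\varphi$ *one-sided* if $\mathcal I=\{1,\dots,r\}$ and *odd* if $\mathcal I=\{\pm1,\dots,\pm r\}$. For $r=1$ these are the binary and ternary controllers of [2].

The loop has the form (1), where $B$ has columns $\delta_iB_0$ and $K$ has rows $K_0/\tau_i$. With the levels $\ell_i=\delta_1+\dots+\delta_i$, the smallest sector containing $\varphi$ is $[0,\gamma]$, where
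$$\gamma=\max_{1\le i\le r}\ell_i/\tau_i .$$

**Theorem 2.** *For the loop (13), with $(A,B_0)$ controllable and $N\ge1$, the following are equivalent:*

*(i) $\mathcal T_N$ is feasible.*

*(ii) $A$ is Schur, and there are scalar multipliers $H=\sum_{0<|k|\le N}h_kz^k$, with $\|H\|_1\le1$, and $f$, nonnegative of order $N$, such that*
$$\operatorname{Re}\big[(1-H(z))\,g(z)+f(z)\big]<\frac{1-\|H\|_1}{\gamma}\qquad\forall z.\tag{14}$$
*Here $f=0$ is required in the odd case, and $h_k\ge0$ for all $k$ in the one-sided case.*

*Proof.* <u>*Proof of (i) ⟹ (ii).*</u> Take $M,E,F$ from Theorem 1, and choose $j$ with $\gamma=\ell_j/\tau_j$. Define $p,q\in\mathbb R^{\mathcal I}$ by
$$p_i=\begin{cases}\operatorname{sign}i,&|i|\le j,\\0,&|i|>j,\end{cases}\qquad q_i=\tau_j/\tau_i .$$
Let $\tilde p,\tilde q$ be their entrywise absolute values, and set
$$m(z)=p^\top M(z)q=\sum_km_kz^k,\qquad e=\tilde p^\top E(1)\mathbf 1\ge0 .$$
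We claim that
$$m_0-\sum_{k\ne0}|m_k|\ \ge\ \tilde p^\top M(1)\tilde q\ \ge\ \tilde p^\top M(1)\mathbf 1\ \ge\ e.\tag{15}$$
The first inequality holds because $M$ is of Z-type and $p_iq_i=\tilde p_i\tilde q_i$. The third follows from (11). For the second, consider entry $l$ of the row vector $\tilde p^\top M(1)$.

- If $|l|\le j$, this entry is at least the sum of column $l$ of $M(1)$, hence nonnegative, and $\tilde q_l\ge1$.
- If $|l|>j$, it is a sum of off-diagonal entries, hence nonpositive, and $\tilde q_l<1$.

Thus $\tilde p^\top M(1)(\tilde q-\mathbf 1)\ge0$, which proves (15).

Let $\nu=1$ in the one-sided case and $\nu=2$ in the odd case. Then $Bp=\nu\ell_jB_0\neq0$ and $Gp=\nu\gamma g\,q$. Taking $\hat s=p$ in (12) gives
$$\nu\gamma\operatorname{Re}(mg)+\operatorname{Re}\,p^\top Fp<\operatorname{Re}\,p^\top Ep\le e .$$
In the one-sided case, put $\tilde f=p^\top Fp/\gamma$. In the odd case, put $\tilde f=0$ and observe that $B\tilde p=0$. There, (12) with $z=1$ and $\hat s=\tilde p$ yields
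$$|p^\top F(z)p|\le\tilde p^\top F(1)\tilde p\le\tilde p^\top E(1)\tilde p\le e .$$
In both cases we obtain $\operatorname{Re}(mg+\tilde f)<e/\gamma$.

If $m_0=0$, then (15) gives $m=0$ and $e=0$, so $\tilde f(1)<0$, which is impossible. Hence $m_0>0$. By (15), $H=1-m/m_0$ and $f=\tilde f/m_0$ satisfy $\|H\|_1\le1$ and (14). In the one-sided case $p,q\ge0$, so $h_k\ge0$.

<u>*Proof of (ii) ⟹ (i).*</u> Define
$$u_t=\sum_{i\in\mathcal I}\delta_is_{i,t},\qquad\eta_t=K_0x_t,\qquad\Psi_t=\sum_{i\in\mathcal I}\delta_i\tau_i\mu_{i,t}.$$
Since $\delta_i\tau_i>0$,
$$u_t\eta_t\mp u_t\eta_{t'}+\Psi_{t'}-\Psi_t=\sum_{i\in\mathcal I}\delta_i\tau_i\big(\Phi_{(i,t)(\pm i,t')}-\Phi_{(i,t)(i,t)}\big)\in\mathcal R_N,\tag{16}$$
where the lower signs are available in the odd case.

Next we show that the sector constraint also belongs to $\mathcal R_N$. Omit the time index $0$, and write $P_1\succeq P_2$ for $P_1-P_2\in\mathcal R_N$. Let $\pi_i=s_i-s_{i+1}$ for $1\le i<r$, and $\pi_r=s_r$. For $i<r$,
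$$\pi_i(\eta-\tau_i)=\tau_i(\Phi_{i+1,i}-\Phi_{ii}),\qquad\pi_i(\tau_{i+1}-\eta)=\tau_{i+1}(\Phi_{i,i+1}-\Phi_{i+1,i+1}),$$
and these two add up to $(\tau_{i+1}-\tau_i)\pi_i$. Also $\pi_r(\eta-\tau_r)=\tau_r(\mu_r-\Phi_{rr})$. Hence $\pi_i\eta\succeq\tau_i\pi_i\succeq0$ for all $1\le i\le r$.

For $u_+:=\sum_{i>0}\delta_is_i=\sum_i\ell_i\pi_i$, it follows that
$$\gamma u_+\eta\succeq\sum_i\gamma\ell_i\tau_i\pi_i\succeq\sum_i\ell_i^2\pi_i=\sum_{i,l>0}\delta_i\delta_l\,s_{\max\{i,l\}}\succeq u_+^2 .$$
In the odd case, the same argument gives $-\gamma u_-\eta\succeq u_-^2$ for $u_-:=\sum_{i>0}\delta_is_{-i}$. Moreover $u=u_+-u_-$ and $u_+u_-\succeq0$. In both cases, therefore, $\gamma u\eta\succeq u^2$.

With $t=t_k$, $t'=t_k+k$, and $h_0=0$, define
$$\kappa=(1-\|H\|_1)\Big(u_0\eta_0-\frac{u_0^2}{\gamma}\Big)+\sum_{|k|\le N}\big[|h_k|(u_t\eta_t+\Psi_{t'}-\Psi_t)-h_ku_t\eta_{t'}+f_ku_tu_{t'}\big].\tag{17}$$
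By (16), the sector constraint, and the restrictions on $H$ and $f$, we have $\kappa\in\mathcal R_N$. Its linear coefficients sum to zero over time. With $\hat u=\sum_i\delta_i\hat s_i$, its quadratic part has symbol
$$\big(\operatorname{Re}[(1-H)g+f]-(1-\|H\|_1)/\gamma\big)\,|\hat u|^2 .$$
Since $X\hat s=(zI-A)^{-1}B_0\hat u$, inequality (14) and compactness of the circle bound this by $-c|X\hat s|^2$ for some $c>0$. Lemma 3 applies. ∎

With $f=0$, condition (14) is the classical combination of a Zames-Falb multiplier and a sector bound, written for positive feedback. The choice $H=hz^{-1}$ with $0\le h<1$ is Tsypkin's criterion
$$\operatorname{Re}\big[(1+\vartheta(1-z^{-1}))g\big]<1/\gamma,\qquad\vartheta=h/(1-h).$$
For an odd quantizer, the LMIs of [2] contain three nonnegative matrices of size $16r+1$. Theorem 2 reduces their feasibility to a convex search over the two numbers $h_{\pm1}$, whatever $r$ is. It also shows that the test certifies absolute stability.

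**Corollary 1.** *Suppose that some $\mathcal T_N$ is feasible for (13). Let $\psi$ be nondecreasing with $0\le\psi(\eta)\le\gamma\eta$ for $\eta\ge0$. Assume that $\psi$ is odd in the odd case, and zero for $\eta\le0$ in the one-sided case. Then the origin of $x^+=Ax+B_0\psi(K_0x)$ is GES. In particular, in the odd case $A+\theta B_0K_0$ is Schur for all $\theta\in[0,\gamma]$.*

*Proof.* Given (14), the argument is classical. Let $\theta\in[0,1]$, $\eta\in\ell_2$, $u_t=\theta\psi(\eta_t)$, and $\Psi_t=\int_0^{\eta_t}\theta\psi$. Expression (17) is nonnegative on these signals, by the sector bound, convexity of the integral, and the symmetry or sign of $\psi$. Summing over all time shifts cancels the terms $\Psi_t$. This leaves an integral quadratic constraint satisfied by every $\theta\psi$.

By (14), the stable plant satisfies the opposite inequality strictly. The loop is well posed because $g$ is strictly proper. Under these hypotheses the homotopy theorem [16, Theorem 1], in its discrete-time form, gives a finite $\ell_2$ gain. Hence $\sum_{t\ge0}|x_t|^2\le C|x_0|^2$ for some constant $C$. This sum, as a function of $x_0$, is an LF proving exponential stability. ∎

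**Remark 3.** The restriction to a scalar loop is essential. Let $A=0$, $B=I_2$, and $K=\left[\begin{smallmatrix}0&k_1\\k_2&0\end{smallmatrix}\right]$, with $0<k_1<1$ and $k_2>0$. For small $\varepsilon>0$, Theorem 1(ii) holds with
$$M=\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix},\qquad E=\begin{bmatrix}\varepsilon&k_1z^{-1}+\varepsilon k_2z\\0&\varepsilon\end{bmatrix},\qquad F=0,$$
since the left side of (12) equals $-\varepsilon|\hat s|^2$. Yet $A+BK$ is unstable when $k_1k_2>1$. Across different outputs, $E$ retains information that a sector discards. ⋄

### C. The role of the set-valued terms

A distinctive feature of [2] is that its LF depends on $s$, which makes it set-valued on the switching surfaces. If $V$ depends only on $(x,\mu)$, the LF is single-valued and continuous. The next result shows what is lost under this restriction.

**Theorem 3.** *Consider (13) with $r=1$ and $(A,B_0)$ controllable. The following are equivalent:*

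*(i) $\mathcal T_1$ is feasible with a polynomial $V(x,\mu)$ that does not depend on $s$.*

*(ii) $A$ is Schur and*
$$\operatorname{Re}[(1-hz)g(z)]<(1-|h|)/\gamma\qquad\forall z\tag{18}$$
*for some $h\in[-1,1]$ in the ternary case, or some $h\in[0,1]$ in the binary case.*

*When they hold, the LF can be chosen as $Q(x)-|h|\int_0^{K_0x}\varphi$, with $Q$ a quadratic form.*

*Proof.* <u>*Proof of (i) ⟹ (ii).*</u> In the polynomial $\Pi$ from the proof of Lemma 1, set $\mu_0=0$ and $w_1=0$. Then $V-V^+$ becomes $V(x_0,0)-V(x_1,0)$, and (6) becomes
$$s_0^\top M_0(y_0-\mathbf 1)+s_0^\top M_1(y_1-\mathbf 1)+s_0^\top E(\mathbf 1-s_0)+s_0^\top Fs_0+\rho^\top s_0 .$$
Here $M=M_0+M_1z$ is of Z-type, and $E,F,\rho$ are constant and nonnegative. The two evaluations that end the proof of Lemma 1 give $M(1)\mathbf 1-E\mathbf 1=\rho\ge0$ and (12).

Now repeat the first part of the proof of Theorem 2. The column condition in (11) was used there only for the second inequality in (15). That inequality is now an equality, because $\tilde q=\mathbf 1$. We obtain (14) with $H=hz$ and a constant $f\ge0$, which implies (18).

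<u>*Proof of (ii) ⟹ (i).*</u> Take (17) with $H=hz$ and $f=0$. It equals $\sigma+|h|(\Psi_1-\Psi_0)$, where the quadratic form $\sigma$ depends only on $(x_0,s_0)$. The KYP lemma for $(A,B)$ gives $c>0$ and $Q$ with
$$Q(x_0)-Q(x_1)-\sigma-c|x_0|^2\ge0.$$
Lemma 2 then applies to $V=Q(x_0)-|h|\Psi_0$. Under (2), $\Psi_0=\int_0^{\eta_0}\varphi$. ∎

## IV. Examples

In all examples $r=1$ and $\tau_1=1$, so $\gamma$ equals the level $\delta=\delta_1$. Realizations are minimal.

**Example 1 (The ternary and binary loops of [2]).** Both examples in [2] have $\delta=1$ and, after rounding,
$$g(z)=\frac{0.0959805\,z-0.0002073}{D(z)},\qquad D(z)=z^2-1.8497z+0.9464489 .$$
One finds $g(1)\approx0.9899<1$. For $z=e^{\mathrm i\omega}$, direct expansion gives
$$\operatorname{Re}[(1-z)g(z)]=\frac{(1-\cos\omega)(\beta_1\cos\omega-\beta_0)}{|D(z)|^2},$$
with $\beta_1\approx0.18210$ and $\beta_0\approx0.18305$. This is negative for every $z\ne1$. Since $\operatorname{Re}g<1$ near $z=1$, we get $\operatorname{Re}[(1+\vartheta(1-z))g]<1$ on the whole circle for large $\vartheta$. This is (18) with $h=\vartheta/(1+\vartheta)$.

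By Theorem 3, both loops have a continuous LF of Lur'e-Postnikov form. By Corollary 1, they remain GES when the quantizer is replaced by any odd or one-sided monotone nonlinearity in the sector $[0,1]$.

**Example 2 (Set-valued terms can gain an arbitrary factor).** Let $g(z)=-z/(z-a)^2$ with $a=1-\varepsilon\in(0,1)$, under binary or ternary control. For $H=az^{-1}$ one has $(1-H)g=-1/(z-a)$, whose real part is at most $1/(1+a)$. By Theorem 2, $\mathcal T_1$ is feasible for all
$$\delta<1-a^2=2\varepsilon-\varepsilon^2 .$$

At $z=e^{\mathrm i\sqrt3\varepsilon}$, we have $\varepsilon^2g(z)\to\frac14e^{\mathrm i\pi/3}$ as $\varepsilon\to0$. For small $\varepsilon$ this gives $0<\operatorname{Re}(zg)<\operatorname{Re}g$, and hence $\operatorname{Re}[(1-hz)g]\ge(1-|h|)\operatorname{Re}g$. By Theorem 3, passing $\mathcal T_1$ with $V$ independent of $s$ requires
$$\delta<1/\operatorname{Re}g=(8+o(1))\,\varepsilon^2 .$$
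The ratio of the two bounds tends to infinity.

**Example 3 (No horizon closes the gap).** Let $g(z)=z^{-1}-z^{-2}$ under binary control, so that $\eta_t=u_{t-1}-u_{t-2}$. If $u_t>0$ with $t\ge2$, then $u_{t-1}\ge u_{t-2}+1>0$. Iterating gives $\delta\ge u_{t-1}\ge t-1$. All solutions therefore vanish after a time that depends only on $\delta$. Since $|u_t|\le\delta|\eta_t|$, the origin of the inclusion is GES *for every* $\delta>0$.

Now integrate (14) against the probability measure $(1+\cos\omega)\,d\omega/2\pi$. The integral of $z^k$ is $1$ for $k=0$, is $\frac12$ for $k=\pm1$, and vanishes otherwise. So $g$ has integral $\frac12$, every $z^kg$ has integral of modulus at most $\frac12$, and $f$ has nonnegative integral. It follows that
$$\frac{1-\|H\|_1}{2}<\frac{1-\|H\|_1}{\delta},$$
which forces $\delta<2$. For $\delta\ge2$, the test $\mathcal T_N$ is infeasible for every $N$.

## V. Conclusion

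The KKT test for step feedback has been characterized at every horizon, for controllable plants whose equilibrium lies on no switching surface. For a scalar odd quantizer with a dead zone, the test retains monotonicity, symmetry, and the sector bound, and nothing else. For a one-sided quantizer, the sign of the output takes the place of symmetry. The advantage over quadratic LFs observed in [2] is thus the advantage of monotonicity multipliers over the circle criterion. The set-valued terms of the LF are not needed in the examples of [2], but they can be decisive for other plants.

These results concern global certificates of degree two built from products of the KKT constraints. Higher-degree certificates, additional valid inequalities, and regional analysis are not covered.
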